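\documentclass[11pt]{amsart}
\usepackage{times}
\usepackage{amsmath,amssymb}

\def\Real{\mathbb{R}}
\def\Comp{\mathbb{C}}
\def\alg{\mathfrak{A}}
\def\ann{\mathfrak{a}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}

\title[Reachability indices of generic cyclic vectors]
{Generic Cyclic Vectors of Matrix Algebras and Bounds on Their Reachability Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baryshnikov and Sarychev gave a condition on the block-triangular form of a tuple of complex $n\times n$ matrices under which a generic vector is cyclic. We bound the length of the matrix products that are needed. Assume only that some $r$ vectors generate $\Comp^n$ under the tuple. Then $r$ generic vectors do so with products of length less than $\min\{\lceil n/r\rceil,\ 9d+17k/r\}$, where $k$ is the number of irreducible diagonal blocks and $d$ is their largest size. The second bound uses the recent linear estimate in Paz's length problem. The first improves to $\lceil (n+1)/(r+1)\rceil$, which is attained, unless the exact length is dictated by a quotient on which all the matrices are affine functions of one operator. For blocks of equal size these bounds determine the worst case up to an absolute constant factor.
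\end{abstract}

\maketitle

\section{Introduction}

Kalman's test for the system $\dot z=Az+Bu$, with $n$ states and $r$ inputs, inspects the columns of $B,AB,A^2B,\ldots$ The number of these matrices needed to span the state space is the controllability index. It can be as large as $n-r+1$ for a controllable pair with $\operatorname{rank}B=r$. A designer who is free to choose $B$ does better. By Rosenbrock's theorem \cite{Ro}, if some $B$ with $r$ columns makes the system controllable, then a generic one has index $\lceil n/r\rceil$.

Baryshnikov and Sarychev \cite{BS} considered the choice of $B$ when $A$ is replaced by non-commuting matrices $A_1,\ldots,A_m$. Their main theorem says that a generic vector is cyclic if no irreducible diagonal block of the tuple is repeated more times than its size. It gives no bound on the length of the products involved.

We strengthen that theorem to a quantitative one, valid for any number of inputs and whenever a cyclic subspace of that dimension exists. For instance, take $k$ pairwise non-isomorphic blocks of size $d$. A particular cyclic vector may need products of length $kd-1$. We prove that a generic one needs only length $O(k+d)$, whatever the matrices are.

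\subsection{Motivation I: switched linear systems}

The system
\begin{equation}\label{sw}
\dot z(t)=A_{\sigma(t)}z(t)+Bu(t),\qquad \sigma(t)\in\{1,\ldots,m\},
\end{equation}
is globally reachable exactly when the products of the $A_a$, applied to the columns of $B$, span the state space \cite{SGL}. The length of the products needed is the number of rounds in this test. It also bounds the number of switchings in a signal that realizes reachability (Corollary~\ref{corsw}).

\subsection{Algebraic reformulation}

Let $F=\Comp\langle x_1,\ldots,x_m\rangle$ be the free unital algebra. Write $F_j$ for the polynomials of degree at most $j$, with $F_{-1}=0$. The space $V=\Comp^n$, $n\ge1$, is an $F$-module on which $x_a$ acts as $A_a$. For $b=(b_1,\ldots,b_r)\in V^r$ put
\[
R_j(b)=F_jb_1+\cdots+F_jb_r,\qquad
\kappa(b)=\min\{\kappa:\ R_{\kappa-1}(b)=V\}.
\]
We call $\kappa(b)$ the \emph{reachability index} of $b$, and we call $b$ \emph{cyclic} if its index is finite. Let $\kappa_r=\min_b\kappa(b)$. The condition $R_j(b)=V$ says that one of finitely many minors is nonzero. So a finite $\kappa_r$ is attained on a nonempty Zariski open set: it is the index of a generic $b$.

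\smallskip
{\bf Question.} {\it How large can $\kappa_r$ be, given the block-triangular structure of $A_1,\ldots,A_m$?}
\smallskip

Only $b$ is generic here. The matrices, and their number, are arbitrary.

\subsection{Motivation II: mechanical control systems}

For a system with quadratic drift $\mathcal E(v,v)$, the paper \cite{BS} attaches the operators $A_av=\mathcal E(\hat b_a,v)+\mathcal E(v,\hat b_a)$ to suitable controlled directions $\hat b_a$. Applying $A_a$ to a controlled direction is a Lie extension. If $\kappa_r$ is finite and $r$ generic directions are added, the Lie rank criterion is therefore met after at most $\kappa_r-1$ rounds of extensions.

\subsection{Prior work}

The existence of cyclic tuples is settled by classical module theory, through reduction modulo the radical. Chistov, Ivanyos and Karpinski \cite{CIK} give polynomial time algorithms for finding generators. We recall the criterion in Proposition~\ref{exist} and claim no novelty for it.

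The index is bounded by the length of products needed to span the whole matrix algebra, plus one. For an irreducible tuple of size $d$, Paz \cite{Paz} conjectured that length $2d-2$ suffices. Shitov \cite{Sh} obtained $O(d\log d)$, and Vorotnikov, Glebskii, Shipova and Afanasev \cite{VGSA} recently obtained $O(d)$. We use their theorem as an input. It already gives $\kappa_r=O(d)$ for a direct sum of copies of one block that has a cyclic $r$-tuple. With many blocks, however, the length of the algebra can be far larger than $\kappa_1$ (Example~\ref{torus}). Klep and \v Spenko \cite{KS} treat generic matrices. Mason and Girard \cite{MG} bound the length of controllable switching sequences for arbitrary input matrices.

Two commutative cases of Theorem~\ref{main}(a) are known. One is the case $m=1$ described above. The other is $r=1$ with commuting matrices. There it is the fact that a finite scheme of degree at most $2j+1$ imposes independent conditions on polynomials of degree $j$, unless it meets a line in degree at least $j+2$ \cite{EGH,BGI}.

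Our proofs start from a standard observation on maps of maximal rank in a linear family, familiar from \cite{Fl} and from the theory of locally linearly dependent operators \cite{BrS}. We also use the subadditivity of length for triangular algebras, as in the work of Markova \cite{Ma}.

\subsection{Plan of the paper}

Section~\ref{secmain} introduces the block invariants and states the main theorem. Section~\ref{secimp} draws consequences for interpolation and control. The examples of Section~\ref{secex} show in what sense the bounds are optimal. The main theorem is proved in the Appendix.

\section{Generic cyclic vectors of a finite-dimensional algebra}\label{secmain}

All modules other than free ones are finite-dimensional over $\Comp$. For real matrices the invariants below are those of the complexification. The conclusions then hold for an open dense set of real $b$, because a nonzero polynomial cannot vanish on an open set of real points.

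\subsection{Triangular decompositions}

A composition series of $V$ puts $A_1,\ldots,A_m$ into block-triangular form with irreducible diagonal blocks \cite{RR}. Let $k$ be the number of blocks, counted with repetitions, and let $d$ be their largest size. As in \cite{BS}, group the blocks into isomorphism classes $J_s$. Let $W_s$ be the simple module of the class $J_s$, and put
\[
d_s=\dim W_s,\qquad t_s=\dim\operatorname{Hom}_F(V,W_s)\le |J_s|.
\]

\begin{prop}[classical]\label{exist}
A cyclic $r$-tuple exists if and only if
\begin{equation}\label{top}
t_s\le r\,d_s\quad\text{for all } s.
\end{equation}
\end{prop}

\begin{proof}
Let $\alg$ be the image of $F$ in $\operatorname{End}V$ and let $\mathfrak N$ be its radical. By Nakayama's lemma, $V$ has $r$ generators if and only if $V/\mathfrak NV\cong\bigoplus_s W_s^{t_s}$ does. This means that $\bigoplus_s W_s^{t_s}$ is a quotient of $(\alg/\mathfrak N)^r\cong\bigoplus_sW_s^{rd_s}$.
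\end{proof}

We need two more invariants. Let $\nu$ be the largest dimension of a quotient module of $V$ on which $I,A_1,\ldots,A_m$ span a space of operators of dimension at most two. On such a quotient all the $A_a$ are affine functions of one operator. So $\nu$ is at most the number of $1\times1$ blocks, and it may be zero.

For a module $M$, let $\alg(M)$ be the image of $F$ in $\operatorname{End}M$. Let $L(M)$ be the least $L\geq0$ such that $F_{L-1}$ maps onto $\alg(M)$. Put
\[
\lambda=\max_s L(W_s)/d_s .
\]

\begin{prop}[{\cite[Theorem 1.1]{VGSA}}]\label{paz}
If a set of $e\times e$ matrices generates the full matrix algebra, then its products of length at most $\frac{3}{\sqrt2}\,e-2$, including the empty product, span that algebra.
\end{prop}

By Burnside's theorem $\alg(W_s)=\operatorname{End}W_s$. Hence $\lambda<3/\sqrt2$.

\subsection{Main result}

\begin{thm}\label{main}
Let $r\ge1$ and assume \eqref{top}, which holds in particular if $|J_s|\le r\,d_s$ for all $s$. Then the cyclic $r$-tuples of index $\kappa_r$ form a dense Zariski open subset of $V^r$, and the following bounds hold.
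\begin{enumerate}
\item[(a)] $\displaystyle
\Big\lceil\frac{\nu}{r}\Big\rceil\le\kappa_r\le
\max\Big\{\Big\lceil\frac{\nu}{r}\Big\rceil,\Big\lceil\frac{n+1}{r+1}\Big\rceil\Big\}
\le\Big\lceil\frac nr\Big\rceil .$
\smallskip
\item[(b)] $\displaystyle
\kappa_r\le4\lambda\Big(d+\frac{2k}{r}\Big)<9d+\frac{17k}{r}.$
\end{enumerate}
\end{thm}

The proof is in the Appendix. The main theorem of \cite{BS} is the assertion of generic cyclicity in the case $r=1$, $|J_s|\le d_s$.

Proposition~\ref{paz} is used only for the last inequality in (b). Some input of this kind is unavoidable. Indeed, for $V=W^d$ with $W$ simple of dimension $d$ we have $\kappa_1=L(W)$, so (b) contains a linear bound in Paz's problem.

The bounds fail for special cyclic vectors, and they are not bounds on $L(V)$.

\begin{exmp}\label{torus}
Let $\omega=e^{2\pi i/d}$. Let $W_s$, $s=1,2,\ldots$, have a basis $e_h$, $h\in\mathbb Z/d$, with
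\[
A_1e_h=s\,e_{h+1},\qquad A_2e_h=\omega^he_h .
\]
These modules are simple. They are pairwise non-isomorphic, because $A_1^d=s^d$ on $W_s$. On any direct sum of them, $A_2A_1=\omega A_1A_2$ and $A_2^d=I$. So the image of $F_{j-1}$ has dimension at most $jd$.

Take $V=W_1\oplus\cdots\oplus W_k$. Then $\dim\alg(V)=kd^2$, so $L(V)\ge kd=n$. The vector $b=(e_0,\ldots,e_0)$ is cyclic, and $R_j(b)$ is spanned by $b,A_1b,\ldots,A_1^jb$. So $\kappa(b)=n$. On the other hand $\kappa_1<9d+17k$, which equals $26\sqrt n$ when $k=d$. \hfill$\square$
\end{exmp}

\section{Implications}\label{secimp}

Part (a) determines $\kappa_r$ exactly when $\nu/r\ge(n+1)/(r+1)$. The opposite extreme, $\nu=0$, can be read off from the generators by a test of Popov--Hautus type.

\begin{cor}
Assume \eqref{top}, and suppose that
\[
\operatorname{rank}\,[A_1-\mu_1I\,|\cdots|\,A_m-\mu_mI]=n\quad\text{for all }\mu\in\Comp^m .
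\]
Then $\kappa_r\le\lceil(n+1)/(r+1)\rceil$. In particular, for an irreducible tuple with $n\ge2$, the products of length at most $n/2$ applied to a generic vector span $V$.
\end{cor}

\begin{proof}
If the $A_a$ commuted on a nonzero quotient, they would have a common left eigenvector. The rank condition excludes this, so $\nu=0$.
\end{proof}

Part (b), applied to a direct sum, is an interpolation theorem. Each further matrix node raises the bound on the degree by a constant independent of $d$.

\begin{cor}
Let $A^{(1)},\ldots,A^{(k)}$ be pairwise non-similar irreducible $m$-tuples of sizes $d_s\le d$, and let $(v_1,\ldots,v_k)\in\bigoplus_s\Comp^{d_s}$ be generic. For any $u_s\in\Comp^{d_s}$ there is $p\in F$ of degree less than $9d+17k$ such that $p(A^{(s)})v_s=u_s$ for all $s$. \hfill$\square$
\end{cor}

For switched systems, the general bounds on the length of a controllable switching sequence are quadratic in $n$; see \cite{MG} and the references there. The concatenation argument used in \cite[Lemma 4]{MG} for discrete time gives the following.

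\begin{cor}\label{corsw}
Let $A_1,\ldots,A_m$ be real and satisfy \eqref{top}. For an open dense set of real $n\times r$ matrices $B$, there is a switching signal with at most
\[
n\kappa_r\le n\min\{\lceil n/r\rceil,\ 9d+17k/r\}
\]
intervals of constancy along which \eqref{sw} is controllable by means of $u$ alone.
\end{cor}

\begin{proof}
Let the columns $b$ of $B$ have index $\kappa_r$. For a signal $\sigma$, let $S(\sigma)$ be the subspace reachable from $0$ at its end, and let $\Phi_\sigma$ be its transition matrix. If $\sigma'$ is run before $\sigma$, the reachable subspace becomes $\Phi_\sigma S(\sigma')+S(\sigma)$.

Suppose $S(\sigma)\ne\Real^n$. Then $\Phi_\sigma^{-1}S(\sigma)$ misses some vector $A_{a_h}\cdots A_{a_1}b_i$ with $h<\kappa_r$. It therefore misses $e^{\tau_hA_{a_h}}\cdots e^{\tau_1A_{a_1}}b_i$ for some positive $\tau_1,\ldots,\tau_h$, since otherwise we could differentiate in these variables. The latter vector is reached in $h+1$ intervals: steer to $b_i$ during the first one, and then put $u=0$. So at most $\kappa_r$ new intervals increase $\dim S(\sigma)$. Start with the empty signal and repeat.
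\end{proof}

\section{Examples}\label{secex}

All examples have $m=2$. A product of length less than $\kappa$ is either $A_1^a$ with $a<\kappa$, or begins on the left with $A_1^aA_2$, where $a<\kappa-1$. So whenever $\kappa_r$ is finite,
\begin{equation}\label{low}
n\le r\kappa_r+(\kappa_r-1)\operatorname{rank}A_2 .
\end{equation}

\underline{Case 1.} \emph{The first upper bound in {\rm(a)} is attained for all $n\ge2$, $0\le\nu\le n$ and $r\ge1$.}

Let $e_0,\ldots,e_{n-1}$ be a basis, and let $A_1$ be the nilpotent shift $e_h\mapsto e_{h+1}$. Then $e_0$ is cyclic. For $\nu=n$ take $A_2=0$; the lower and upper bounds in (a) coincide.

For $\nu<n$, let $A_2$ send $e_{n-1}$ to $e_\nu$ and the other basis vectors to zero. Since $[A_2,A_1]e_{n-2}=e_\nu$, the submodule spanned by $e_\nu,\ldots,e_{n-1}$ vanishes in every quotient on which the matrices commute. Modulo this submodule $A_2=0$. So the invariant $\nu$ has the prescribed value. By \eqref{low}, $\kappa_r\ge(n+1)/(r+1)$. Together with $\kappa_r\ge\nu/r$, this gives equality.

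\smallskip
\underline{Case 2.} \emph{Prescribe a common block size $d$ and any multiplicities $|J_s|\le rd$ with sum $k$, where $r\le n=kd$. Put $\mu=\min\{n/r,\ d+k/r\}$. The largest $\kappa_r$ among tuples with this block structure lies between $\mu/3$ and $17\mu$.}

The upper bound follows from Theorem~\ref{main}. For the lower bound we use two modules of the form $\bigoplus_sW_s^{|J_s|}$. With the $W_s$ of Example~\ref{torus} we get $n\le rd\kappa_r$, that is, $\kappa_r\ge k/r$.

Next let $A_1$ be the nilpotent shift on $W_s=\Comp^d$. Let $A_2$ send $e_{d-1}$ to $s\,e_0$ and the other basis vectors to zero. The products $A_1^aA_2A_1^c$ give multiples of all matrix units, and $\operatorname{tr}(A_2A_1^{d-1})=s$. So these $W_s$ are simple and pairwise non-isomorphic. On the direct sum $A_2$ has rank $k$, and \eqref{low} gives
\[
\kappa_r\ge\frac{n}{r+k}\ge\frac12\min\Big\{\frac nr,\ d\Big\}.
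\]
The larger of the two lower bounds is at least $\frac13\big(k/r+\min\{n/r,d\}\big)\ge\mu/3$.

We do not claim that the constants in (b) are optimal, or that the theorem gives the right order for every prescribed list of unequal block sizes.

\section{Appendix}

{\it Proof of Theorem~\ref{main}.} By Proposition~\ref{exist}, $\kappa_r$ is finite, so it is attained on a nonempty Zariski open set. Step 1 is common to both parts. Steps 2--7 prove (a), and Steps 8--11 prove (b).

\smallskip
{\bf 1.} {\it Relations of a generic tuple.}
Let $\Omega\subset V^r$ be the set where every function $\dim R_j(b)$ takes its maximal value. Only $j<n$ matter, so $\Omega$ is nonempty and Zariski open. On $\Omega$ we have $\kappa(b)=\kappa_r$. Fix $b\in\Omega$ and write $R_j=R_j(b)$. For $p\in F^r$ and $v\in V^r$ put $p\cdot v=\sum_ip_iv_i$. Define
\[
K_j=\{p\in F_j^r:\ p\cdot b=0\},\qquad I_j=\{q\in F_j:\ qV\subset R_j\}.
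\]
A superscript $r$ always denotes a direct sum of $r$ copies. We claim that
\begin{equation}\label{key}
K_j\subset I_j^{\,r}.
\end{equation}

Let $p\in K_j$ and $v\in V^r$. Choose $q^{(1)},\ldots,q^{(h)}\in F_j^r$ such that the vectors $q^{(i)}\cdot b$ form a basis of $R_j$. Suppose $p\cdot v\notin R_j$. Then for small $\varepsilon\ne0$ the vectors
\[
q^{(1)}\cdot(b+\varepsilon v),\ \ldots,\ q^{(h)}\cdot(b+\varepsilon v),\qquad
p\cdot v=\varepsilon^{-1}p\cdot(b+\varepsilon v)
\]
are $h+1$ independent elements of $R_j(b+\varepsilon v)$. This contradicts maximality, so $p\cdot v\in R_j$. Taking $v$ with one nonzero component gives \eqref{key}.

\smallskip
{\bf 2.} {\it Every increment but the last is at least $r$.}
On a quotient as in the definition of $\nu$, the image of $R_{j-1}$ has dimension at most $rj$. This gives the lower bound in (a). The last inequality in (a) is elementary. For the remaining one we may assume $\kappa_r\ge2$.

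Put $\ell=\kappa_r-2$, so that $R_\ell\ne V=R_{\ell+1}$. Let
\[
c_j=\dim R_j/R_{j-1},\qquad g_j=\dim F_j/(I_j+F_{j-1}).
\]
Since $R_j/R_{j-1}\cong F_j^r/(K_j+F_{j-1}^r)$, inclusion \eqref{key} gives $c_j\ge rg_j$.

Choose a covector $\varphi$ annihilating $R_\ell$, a word $w$ of length $\ell+1$ and an index $i$ with $\varphi(wb_i)\ne0$. For $0\le j\le\ell$ write $w=uw'x_a$, where $w'$ has length $j$. The functional $p\mapsto\varphi(upx_ab_i)$ on $F_j$ is nonzero at $w'$. It vanishes on $F_{j-1}$ by degree, and on $I_j$ because $uR_j\subset R_\ell$. Thus
\begin{equation}\label{incr}
g_j\ge1,\qquad c_j\ge r\qquad(0\le j\le\ell).
\end{equation}

If $c_j\ge r+1$ for all $1\le j\le\ell$, then $n\ge r+\ell(r+1)+1=(\kappa_r-1)(r+1)$. This gives $\kappa_r\le\lceil(n+1)/(r+1)\rceil$. So in Steps 3--7 we assume that $c_j=r$ for some $j$ with $1\le j\le\ell$. We shall prove that $\nu>r(\ell+1)$, which gives $\kappa_r\le\lceil\nu/r\rceil$.

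\smallskip
{\bf 3.} {\it A minimal increment singles out one generator.}
Let $X$ be the span of $x_1,\ldots,x_m$. For $\xi\in X^*$ and $p\in F$, let $p(\xi)$ be the value of $p$ at the scalars $\xi(x_1),\ldots,\xi(x_m)$.

Suppose $c_j=r$, where $1\le j\le\ell$. Then $g_j=1$, and comparing codimensions gives
\[
K_j+F_{j-1}^r=(I_j+F_{j-1})^r .
\]
Let $\gamma$ be a functional on $F_j$ with kernel $I_j+F_{j-1}$. We also view it as a $j$-linear form on $X$. By the last equality, $\gamma(p)=0$ implies $pb_i\in R_{j-1}$ for all $i$.

For a covector $\psi$ annihilating $R_j$ and an index $i$, consider the multilinear form
\[
f(y_0,\ldots,y_j)=\psi(y_0\cdots y_jb_i)
\]
on $X$. Both functionals $p\mapsto\psi(py_jb_i)$ and $p\mapsto\psi(y_0pb_i)$ vanish on $\ker\gamma$. Hence $f=\gamma\otimes\alpha=\xi\otimes\gamma$ for some $\alpha,\xi\in X^*$.

Some such $f$ is nonzero, because $c_{j+1}>0$. A nonzero $f$ vanishes when its first argument lies in $\ker\xi$. By the first factorization the same is true of $\gamma$. By the second, $f$ then vanishes when its second argument lies in $\ker\xi$. Continuing, we find that $\gamma$ is a multiple of $\xi^{\otimes j}$ and $f$ is a multiple of $\xi^{\otimes(j+1)}$. In particular, $\gamma$ determines $\xi$ up to a scalar, so one $\xi$ serves for all $\psi$ and $i$.

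Choose $x\in X$ with $\xi(x)=1$. Then $R_{j+1}$ is spanned by $R_j$ and the vectors $x^{j+1}b_i$, so $c_{j+1}\le r$. By \eqref{incr} and induction, $c_\ell=r$. We now take $j=\ell$ and write $R=R_\ell$. For homogeneous $p$ we have shown that
\begin{equation}\label{symbol}
pb_i\equiv p(\xi)\,x^hb_i\pmod{R_{h-1}}\qquad\text{if }\deg p=h\in\{\ell,\ell+1\}.
\end{equation}
The numbers $c_j$ are constant on $\Omega$. So \eqref{symbol} holds at every point of $\Omega$, with a form $\xi$ that may depend on the point.

\smallskip
{\bf 4.} {\it The flow of $x$.}
We use the following standard fact twice. If finitely many holomorphic vector functions on a disc span a subspace of constant dimension that contains their derivatives, then this subspace is constant.

For small $t\in\Comp$ the tuple $b(t)=e^{tx}b$ lies in $\Omega$. For $p\in F_\ell$, the part of $[p,x]$ of degree $\ell+1$ vanishes at all scalars. So \eqref{symbol} at $b(t)$ gives $[p,x]b_i(t)\in R_\ell(b(t))$. Thus the subspace $e^{-tx}R_\ell(b(t))$, spanned by the vectors $e^{-tx}pe^{tx}b_i$, contains their derivatives. It is therefore constant:
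\begin{equation}\label{flow}
R_\ell(b(t))=e^{tx}R .
\end{equation}
Taking second derivatives of the same vectors at $t=0$, we obtain
\begin{equation}\label{second}
(px^2-2xpx+x^2p)\,b_i\in R\qquad(p\in F_\ell).
\end{equation}

\smallskip
{\bf 5.} {\it The other generators act by scalars on $V/R$.}
Congruences in this step are modulo $R$. The vectors $T_i=x^{\ell+1}b_i$ span $V/R\ne0$. Let $y\in\ker\xi$ and $p=yx^{\ell-1}$. By \eqref{symbol}, $yR\subset R$ and
\[
pb_i=\sum_hq_{ih}b_h\qquad\text{with } q_{ih}\in F_{\ell-1}.
\]
By \eqref{key}, the polynomials $p-q_{ii}$, and $q_{ih}$ for $h\ne i$, map $V$ into $R$.

Let $\beta_{ih}$ be the value at $\xi$ of the part of $q_{ih}$ of degree $\ell-1$. Apply these polynomials to $x^2b_g$ and use \eqref{symbol}. For every index $g$ we get
\[
px^2b_g\equiv\beta_{ii}T_g,\qquad \beta_{ih}T_g\equiv0\quad(h\ne i).
\]
So $\beta_{ih}=0$ for $h\ne i$, and all the $\beta_{ii}$ equal one number $\beta(y)$. It follows that $x^2pb_i=\sum_hx^2q_{ih}b_h\equiv\beta(y)T_i$. Now \eqref{second} gives $xpxb_i\equiv\beta(y)T_i$. In other words,
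\[
yx^{\ell+1}b_i\equiv xyx^\ell b_i\equiv\beta(y)T_i .
\]
Since $X=\Comp x\oplus\ker\xi$, we conclude that
\begin{equation}\label{scalar}
(y-\beta(y))V\subset R\quad(y\in\ker\xi),\qquad
[y,x]x^\ell b_i\in R\quad(y\in X).
\end{equation}
Thus $\beta(y)$ is the scalar by which $y$ acts on $V/R$. It is linear in $y$, and it is an eigenvalue of $y$ on $V$.

\smallskip
{\bf 6.} {\it The forms $\xi$ and $\beta$ are constant along the flow.}
Fix an index $i_0$ and a covector $\varphi$ annihilating $R$ with $\varphi(T_{i_0})=1$. By \eqref{flow}, $\varphi e^{-tx}$ annihilates $R_\ell(b(t))$, and it takes the value $1$ on $x^{\ell+1}b_{i_0}(t)$. So the form $\xi_t$ belonging to $b(t)$ can be normalized by $\xi_t(x)=1$. Then for $y\in X$,
\[
\xi_t(y)=\varphi\big(e^{-tx}yx^\ell b_{i_0}(t)\big),\qquad
\frac{d}{dt}\,\xi_t(y)=\varphi\big(e^{-tx}[y,x]x^\ell b_{i_0}(t)\big)=0,
\]
by \eqref{symbol} and \eqref{scalar} at $b(t)$. Hence $\xi_t=\xi$.

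For $y\in\ker\xi$, the number $\beta_t(y)=\varphi(e^{-tx}yx^{\ell+1}b_{i_0}(t))$ is an eigenvalue of $y$ and is continuous in $t$. So it is constant too. By \eqref{flow} and \eqref{scalar}, $e^{-tx}(y-\beta(y))V\subset R$ for all small $t$. Therefore
\[
U=\sum_{a\ge0}\ \sum_{y\in\ker\xi}x^a(y-\beta(y))V\ \subset R .
\]
The space $U$ is invariant under $x$ and under every $y-\beta(y)$, so it is a submodule. In particular $U=e^{tx}U\subset R_\ell(b(t))$.

\smallskip
{\bf 7.} {\it A large quotient.}
Let $\pi:F\to\Comp[x]\subset F$ be the homomorphism that fixes $x$ and sends $y\in\ker\xi$ to $\beta(y)$. Then $(\ker\pi)V\subset U\subset R$.

If $p\in I_\ell$, it follows that $\pi(p)V\subset R$. If $\pi(p)$ were nonzero, of degree $a\le\ell$, then $\pi(p)x^{\ell+1-a}b_{i_0}$ would lie outside $R$. So $\pi(I_\ell)=0$, and $K_\ell\subset(\ker\pi)^r$ by \eqref{key}. The same argument applies at $b(t)$, with the same $\pi$.

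Put $U_j(t)=\sum_i(\ker\pi\cap F_j)\,b_i(t)$. By the preceding paragraph,
\[
\dim R_j(b(t))/U_j(t)=r\dim\pi(F_j)=r(j+1)\qquad(0\le j\le\ell).
\]
Since $c_\ell=r$, we get $U_{\ell-1}(t)=U_\ell(t)$. As $XU_{\ell-1}(t)\subset U_\ell(t)$, this space is a submodule. Its dimension does not depend on $t$. It is spanned by the vectors $pb_i(t)$ with $p\in\ker\pi\cap F_{\ell-1}$, and it contains their derivatives $pxb_i(t)$. So it is a constant submodule $U'$.

Let $y\in\ker\xi$. Since $\ell\ge1$, the space $U'$ contains $(y-\beta(y))e^{tx}b_i$ for small $t$. So it contains every $(y-\beta(y))x^ab_i$. The vectors $x^ab_i$ span $V/U'$, and hence $\ker\xi$ acts on $V/U'$ by scalars. Therefore
\[
\nu\ge\dim V/U'>\dim R/U'=r(\ell+1).
\]
This proves (a).

\smallskip
{\bf 8.} {\it Two facts about lengths.}
For a module $M$ with a submodule $M'$,
\begin{equation}\label{subadd}
L(M)\le L(M')+L(M/M').
\end{equation}
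Indeed, take words $w'$ and $w''$ of lengths $L(M')$ and $L(M/M')$. There are polynomials $p'$ and $p''$ of smaller respective degrees such that $w''-p''$ maps $M$ into $M'$ and $w'-p'$ annihilates $M'$. Then $(w'-p')(w''-p'')M=0$, so $w'w''$ acts on $M$ as a combination of shorter words.

In particular, $L(M)\le\lambda\dim M$ if all composition factors of $M$ are among the $W_s$. If, in addition, every simple submodule of $M$ has dimension at least $\delta>0$, then
\begin{equation}\label{socle}
L(M)\le\lambda\,\dim\alg(M)/\delta .
\end{equation}

To see this, put $\Lambda=\alg(M)$. Since $\Lambda$ embeds in a power of $M$, the simple $\Lambda$-modules are the composition factors of $M$. The dual of the right regular module is $\bigoplus_WE(W)^{\dim W}$, where $W$ runs over the simple $\Lambda$-modules and $E(W)$ is the injective hull over $\Lambda$ \cite[Chapter I]{ASS}. Let $E$ be the direct sum of the $E(W)$ over those types $W$ that embed in $M$, each taken once. Then $\dim E\le\dim\Lambda/\delta$. The module $M$ embeds in a power of $E$, so $E$ is faithful over $\Lambda$. Hence $L(M)=L(E)\le\lambda\dim E$.

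\smallskip
{\bf 9.} {\it An induction over block sizes.}
From here on we use only Steps 1 and 8. For a real $D>0$, let $n(D)$ be the sum of the sizes of all blocks of size at most $D$. For an integer $j\ge-1$ consider the following property.

\smallskip
\noindent$\mathcal P(D,j)$: {\it if $\bar V$ is a nonzero quotient of $V$ whose simple submodules all have dimension greater than $D$, then the image of $R_j$ in $\bar V$ contains a nonzero submodule.}
\smallskip

The property $\mathcal P(d,-1)$ holds vacuously. Also, $\mathcal P(D,j)$ yields a composition series $0=V_0\subset\cdots\subset V_k=V$ such that
\begin{equation}\label{cover}
(R_j\cap V_i)+V_{i-1}=V_i\qquad\text{whenever }\dim V_i/V_{i-1}>D .
\end{equation}
We build it from the bottom. If $V/V_{i-1}$ has a simple submodule of dimension at most $D$, take that as $V_i/V_{i-1}$. Otherwise take a simple submodule inside the image of $R_j$. For $D<1$, condition \eqref{cover} says that $R_j=V$.

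\smallskip
{\bf 10.} {\it The induction step.}
We claim that $\mathcal P(D,j)$ implies $\mathcal P(D/2,\,j+w)$, where
\[
w=\Big\lfloor 2\lambda D+\frac{4\lambda\,n(D)}{rD}\Big\rfloor .
\]
Suppose not. Let $\bar V$ be a quotient violating $\mathcal P(D/2,j+w)$, and write $\bar R_h$ for the image of $R_h$ in it. Thus all simple submodules of $\bar V$ have dimension greater than $D/2$, and
\begin{equation}\label{nosub}
\bar R_{j+w}\ \text{contains no nonzero submodule.}
\end{equation}
Let $N$ be the largest submodule of $\bar V$ whose composition factors all have dimension at most $D$.

\smallskip
(i) \emph{We have $L(N)\ge w+1$.} We first show that $\bar R_{j+1}\cap N\ne0$. If $N=\bar V$, this holds because $b$ is cyclic and $j+1\ge0$.

Otherwise $\mathcal P(D,j)$ applies to $\bar V/N$. So there is a submodule $N'\supsetneq N$ with $N'\subset\bar R_j+N$. The subspace $T=\bar R_j\cap N'$ is nonzero, and $T+N=N'$. For each generator $x_a$,
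\[
x_aT\subset\bar R_{j+1}\cap N'=T+(\bar R_{j+1}\cap N).
\]
By \eqref{nosub}, $T$ is not a submodule. So again $\bar R_{j+1}\cap N\ne0$.

Now $F_{L(N)-1}(\bar R_{j+1}\cap N)$ is a nonzero submodule contained in $\bar R_{j+L(N)}$. By \eqref{nosub}, $L(N)>w$.

\smallskip
(ii) \emph{Choice of a submodule.} Along a composition series of $N$, the function $L$ starts at $0$. By \eqref{subadd} it increases by at most $\lambda D$ at each step. So there is a submodule $M\subset N$ for which $h=L(M)$ satisfies
\[
\frac{w+1}2-\lambda D<h\le\frac{w+1}2 .
\]
By the choice of $w$ we have $h>2\lambda\,n(D)/(rD)$. In particular $h\ge1$. Put $\Lambda=\alg(M)$. Inequality \eqref{socle} with $\delta=D/2$ gives $h\le2\lambda\dim\Lambda/D$. Therefore
\begin{equation}\label{big}
r\dim\Lambda>n(D).
\end{equation}

\smallskip
(iii) \emph{The short relations of $b$ hold on $M$.} Let $q\in I_{j+h}$. Then $F_{h-1}qM=\Lambda qM$ is a submodule contained in $\bar R_{j+2h-1}\subset\bar R_{j+w}$. By \eqref{nosub}, $qM=0$. In view of \eqref{key}, the linear map
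\[
\theta:R_{j+h}\to\Lambda^r,\qquad
p\cdot b\mapsto(p_1|_M,\ldots,p_r|_M)\qquad(p\in F_{j+h}^r),
\]
is well defined. It is onto, because $j+h\ge h-1$.

\smallskip
(iv) \emph{The kernel of $\theta$ is large.} Let $\ann\subset F$ be the annihilator of $M$, and put $\ann_h=\ann\cap F_h$. Then $\ann_hR_j\subset\ker\theta$.

We have $F_h=\ann_h+F_{h-1}$. By repeatedly rewriting the leftmost $h$ letters of a word, we can reduce any polynomial to an element of $F_{h-1}$ modulo the right ideal $\ann_hF$. Hence $\ann=\ann_hF$.

A simple module $W$ of dimension greater than $D$ is not a composition factor of $M$, so it is not a $\Lambda$-module. Thus $\ann W$ is a nonzero submodule of $W$, and $\ann_hW=\ann W=W$. Apply $\ann_h$ to \eqref{cover}. We get
\[
(\ann_hR_j\cap V_i)+V_{i-1}=V_i\qquad\text{whenever }\dim V_i/V_{i-1}>D .
\]
So $\dim\ker\theta\ge\dim\ann_hR_j\ge n-n(D)$. Together with (iii), this gives $r\dim\Lambda\le n(D)$. This contradicts \eqref{big} and proves the claim.

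\smallskip
{\bf 11.} {\it Summation.}
Start from $\mathcal P(d,-1)$ and apply Step 10 with $D_i=d/2^i$, for $i=0,1,\ldots$, as long as $D_i\ge1$. Let $w_i$ be the corresponding values of $w$. We arrive at $\mathcal P(D,j)$ with $D<1$ and $j=-1+\sum_iw_i$. By Step 9, $R_j=V$. Hence
\[
\kappa_r\le\sum_iw_i\le2\lambda\sum_iD_i+\frac{4\lambda}{r}\sum_i\frac{n(D_i)}{D_i}.
\]
The first sum on the right is less than $2d$. A block of size $e$ contributes $\sum_{i:\,D_i\ge e}e/D_i<2$ to the second sum, which is therefore less than $2k$. So $\kappa_r\le4\lambda d+8\lambda k/r$. Finally, $\lambda<3/\sqrt2$ gives $4\lambda<9$ and $8\lambda<17$. This proves (b). \hfill$\square$

\end{document}
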